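# THE QUADRATIC PRICE OF SEARCH IN NOISY STABLE MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stable matching can be cheap to check and expensive to find. We quantify the difference in $n\times n$ markets with strict, complete preferences, observed through Gaussian scalar queries. The proposer-optimal matching has a canonical certificate with one gap per unmatched pair. Cap these gaps at one. Let $T$ be the sum of their inverse squares and $H$ the sum of their $n$ largest inverses. The certificate can be checked with $T$ queries, up to logarithms. We show that it can be found with $O(H^2\log H+T\log(1/\delta))$ expected queries at confidence $1-\delta$, in time polynomial in $n$ and the number of queries. No other gap enters the bound, however many near ties deferred acceptance would encounter. The square is necessary, even when the stable matching is unique. For every gap profile with at most $n^{1/4}$ gaps below one, our bounds determine the minimax cost of finding a stable matching up to logarithmic factors.

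**Keywords:** Stable matching; search versus auditing; fixed-confidence learning; certificate complexity; linear programming.

## 1 INTRODUCTION

Deferred acceptance computes the stable matching that the proposing side likes best (Gale & Shapley, 1962). With noisy utilities every comparison has a price, since a gap $\varepsilon$ takes about $\varepsilon^{-2}$ observations to resolve. Anonymous (2027) showed that an auditor who is handed a stable matching pays only for the comparisons protecting it. We ask how much more it costs to find the matching.

Search passes through comparisons that the answer does not use. Suppose an agent holds two offers of nearly equal value. If she later receives two clearly better offers, the order of the first two is irrelevant. Yet deferred acceptance may be unable to continue until she rejects one of them. A learner cannot easily tell which near ties will matter.

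We resolve this difficulty in three steps. First, a fractional blocking inequality shows that any solution of a suitable linear program that is too generous to a proposer must rely on unresolved comparisons of the *true* certificate. Second, we turn this inequality into an algorithm whose cost is at most the square of a sum of inverse certificate gaps, up to logarithms. Third, we construct markets in which this square cannot be avoided. For example, suppose that $k\le n^{1/4}$ gaps have order $\varepsilon\le1/n$ and the rest are at least one. At constant confidence and up to logarithms, checking costs at most $k/\varepsilon^2$, while the minimax cost of finding is $k^2/\varepsilon^2$.

**Relation to prior work.** Hosseini et al. (2024) combine elimination with deferred acceptance when one side is known. Basu (2025) and Athanasopoulos et al. (2026) stop once partial preferences determine a stable or optimal stable matching, the latter following Rastegari et al. (2014). Their bounds can charge every pair for a single small relevant gap, which gives order $n^2/\varepsilon^2$ scalar observations. When the certificate has only one small gap, ours gives $n^2+\varepsilon^{-2}$ up to logarithms. Pagare et al. (2025) study the limit $\delta\downarrow0$ in markets with a unique stable matching. Our lower bound shows that this limit can hide a polynomial factor. Bampis et al. (2024) give competitive ratios for noiseless queries.

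Several ideas are borrowed. Quadratic conversion of certificates into search procedures is classical for Boolean functions (Blum & Impagliazzo, 1987; Jain et al., 2018), without a running-time guarantee. Our relaxation modifies the polytope of Vande Vate (1989), and our inequality is a quantitative relative of the blocking lemma (Gale & Sotomayor, 1985). The local tests adapt LUCB (Kalyanakrishnan et al., 2012) and the guards of Anonymous (2027). The lower bound adapts pointer functions and cheat sheets (Göös et al., 2015; Aaronson et al., 2016) to an encoding of implications in the style of Irving & Leather (1986).

## 2 PRELIMINARY

Write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{e\in S}x_e$. Logarithms are natural, and $c,C$ denote positive universal constants.

### 2.1 MARKET AND OBSERVATIONS

The sides $A$ and $B$ each have $n\ge2$ agents. An edge $e=(a,b)\in A\times B$ has utility $\theta_{a,e}=u_e$ for $a$ and $\theta_{b,e}=v_e$ for $b$. All markets are *strict*: no agent has two equal utilities. A perfect matching is stable if no two agents prefer each other to their partners. Let $M$ be the $A$-optimal stable matching, and $m_z$ its edge at agent $z$.

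A query returns one chosen utility plus independent $\mathcal N(0,1)$ noise, and $\tau$ counts queries. An algorithm is *$\delta$-correct* if, on every strict market, it stops almost surely and answers correctly with probability at least $1-\delta$. Our algorithm returns $M$. Our lower bounds allow any stable matching as the answer.

### 2.2 CERTIFICATES AND GAPS

Given a matching $U$, an edge $(a,b)$ is a *suit* if $a$ prefers $b$ to $U(a)$. If $b$ has a suit, her *runner-up* $\rho_b$ is the suit she likes best. The *pointer graph* has an arc $b\to U(a)$ whenever $\rho_b=(a,b)$. The *certificate* of a market is $(M,R)$, where $R$ is the set of runner-ups of $M$.

**Definition 2.1 (Gaps and costs).** For $e=(a,b)\notin M$, set

$$
\Delta_e=\begin{cases}\min\{u_e-u_{m_a},\ v_{m_b}-v_e\},&e\in R,\\ \max\{u_{m_a}-u_e,\ v_{\rho_b}-v_e\},&e\notin R,\end{cases}
$$

omitting the last term if $b$ has no suit. These gaps are positive. Put $\lambda_e=\max\{1,1/\Delta_e\}$ and

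$$
T=\sum_{e\notin M}\lambda_e^2,\qquad H=\text{the sum of the $n$ largest }\lambda_e .
$$

Every $\lambda_e$ outside the top $n$ is at most $H/n$. With Cauchy–Schwarz, this gives $T/2\le H^2\le nT$.

An edge outside $M\cup R$ belongs to $D_A$ if the first term attains its maximum, and to $D_B$ otherwise. Put $E^+=R\cup D_B$. Every suit of $M$ lies in $E^+$. Each $e=(a,b)\notin M$ *owns* the following comparisons, which hold with margin at least $\Delta_e$:

- for $e\in R$: $e$ over $m_a$ at $a$, and $m_b$ over $e$ at $b$;
- for $e\in D_A$: $m_a$ over $e$ at $a$;
- for $e\in D_B$: $\rho_b$ over $e$ at $b$.

Write $f\rhd_z g$ if a nonempty chain of these comparisons at $z$ leads from $f$ down to $g$. The *tolerance* $r_f$ is the least $\Delta_e$ among owners $e$ of comparisons involving $f$, or $\infty$ if there are none. Thus

$$
f\rhd_z g\quad\Longrightarrow\quad\theta_{z,f}-\theta_{z,g}\ge\max\{r_f,r_g\}.\tag{1}
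$$

### 2.3 CONFIDENCE NOTATION

A *state* gives each edge a radius $w_e\in\{1,\frac12,\frac14,\dots\}$ and a closed interval of that radius for each of its two utilities. It is *accurate* if every interval contains its utility. Write $f\gg_z g$ if the interval of $f$ at $z$ lies strictly above that of $g$. Write $f\sim_z g$ if $f\ne g$ and the two intervals meet. The *wider* of two edges has the larger radius, with ties broken by index.

An edge is *useful* if $w_e\ge r_e/4$. The learner does not know which edges are useful.

## 3 A FRACTIONAL BLOCKING INEQUALITY

### 3.1 OPTIMALITY AND ITS RELAXATION

The certificate rests on the classical rotation criterion (Gusfield & Irving, 1989).

**Lemma 3.1 (Optimality criterion).** *A stable matching is $A$-optimal if and only if its pointer graph is acyclic.*

We relax stability by letting a fractional matching assume the outcome of unresolved comparisons, at a price.

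**Definition 3.2 (Budgeted polytope).** For a state and a budget $h$, let $K_h$ consist of the pairs $(x,y)$ such that $x$ is doubly stochastic, $0\le y_{fe}\le x_f$ for each ordered pair with $f\sim_z e$, and

$$
x_e+\sum_{z\in e}\Big(\sum_{f\gg_z e}x_f+\sum_{f\sim_z e}y_{fe}\Big)\ge1\quad\text{for every }e,\tag{2}
$$

$$
\sum_{f,e}\frac{y_{fe}}{\max\{w_e,w_f\}}\le h.\tag{3}
$$

The *demand* $q$ of a point assigns each $y_{fe}$ to the wider of $e$ and $f$, summing over pairs. Hence $\sum_e q_e/w_e\le h$.

**Theorem 3.3 (Fractional blocking inequality).** *In an accurate state, every $(x,y)\in K_h$ has demand satisfying*

$$
q(\text{useful edges})\ \ge\ \max_{e\in E^+}x_e .
$$

**Why no factor of $n$ is lost.** Mass on $E^+$ must propagate along the true pointer graph, except where the solution assumes a comparison that contradicts the certificate. The path ends at an agent with no such mass. The assumptions must therefore account for all of it, and acyclicity ensures that each is counted once.

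### 3.2 CHOOSING WHAT TO SAMPLE

The learner does not know $E^+$. Nevertheless, two points of $K_h$ and five individual edges suffice to make progress.

**Proposition 3.4 (Selection rule).** *There is a rule, running in time polynomial in $n$ and the bit length of the radii and of the integer $h$, that either fails, proposes a certificate with an acyclic pointer graph, or returns $q\ge0$ with*

$$
\sum_{e:\,w_e>1/h}q_e/w_e\le7h.\tag{4}
$$

*In an accurate state, any proposal equals $(M,R)$. If in addition $h>4H$ and all radii are at most $n/h$, the rule does not fail, and any returned $q$ puts total weight at least one on useful edges.*

Appendix A gives the rule and proves all three statements of this section.

## 4 BUDGETED GUARD SEARCH

To *estimate* an edge at radius $w$ and level $L$, average $\lceil2L/w^2\rceil$ fresh observations of each of its utilities. Each resulting interval misses its utility with probability at most $2e^{-L}$.

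**Algorithm 1** Budgeted guard search

For $h=n,2n,4n,\dots$, run the following stage with $L=\log(16h^6)$.

1. Estimate every edge at radius $n/h$ and give it credit zero.
2. Repeat at most $12h$ times:
   - Apply the selection rule. Leave the loop if it fails or makes a proposal.
   - Add $\min\{q_e,1\}$ to the credit of each edge with $w_e>1/h$.
   - For each edge with credit at least $1/w_e$, halve its radius, estimate it again, and reset its credit to zero.
3. If a certificate was proposed, test it by the capped race of Appendix B.1. If it passes, return its matching.

**Theorem 4.1 (Cost of search).** *For $0<\delta\le1/2$, Algorithm 1 is $\delta$-correct for the $A$-optimal stable matching. On every strict market,*

$$
\mathbb E\,\tau\le C\big(H^2\log H+T\log(1/\delta)\big).
$$

*It needs no knowledge of the gaps. Its running time, counting arithmetic on observations at unit cost, is polynomial in $n$ and $\tau$.*

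**Why the square appears.** Halving a radius $w$ costs about $w^{-2}$ queries and consumes $w^{-1}$ credit. By (4), one iteration therefore costs about $h$ queries, amortized. An edge stops being useful after about $1/r_e$ credit, so the useful edges can absorb only $O(H)$ credit in total. Once $h>4H$, every iteration gives them at least one unit. Both the number of iterations and their price have order $H$. Appendix B gives the proof.

For example, suppose the $j$th smallest gap is at least $\min\{1,j\varepsilon\}$ for every $j$. Then $H\le n+(1+\log n)/\varepsilon$. Up to logarithms, the entire search costs $n^2+\varepsilon^{-2}$, the price of reading the market once and resolving a single gap $\varepsilon$.

## 5 THE SQUARE IS NECESSARY

**Theorem 5.1 (Quadratic lower bound).** *There is a universal $k_0$ such that the following holds for $k\ge k_0$, $n\ge k^4$, $0<\varepsilon\le1$ and $0<\delta\le1/4$. For every $\delta$-correct algorithm for finding a stable matching, there is an $n\times n$ market with a unique stable matching, at most $k$ gaps below one, and no gap below $\varepsilon$, on which*

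$$
\mathbb E\,\tau\ge\frac{c\,k^2}{\varepsilon^2\log k}.
$$

These markets have $T\le n^2+k/\varepsilon^2$. Each pair's strongest rejection is at least its gap $\Delta_e$, so the scalar guard of Anonymous (2027, Theorem C.1) audits their stable matching with $T$ queries, up to logarithms. At $\delta=1/4$, $\varepsilon=1/n$ and $k=\lfloor n^{1/4}\rfloor$, search is more expensive by a factor $n^{1/4-o(1)}$.

**Construction idea.** The market contains many long paths of near ties. Every path but one is broken early, at a hidden position. The exceptional path leads to a hidden table listing the other breaks. Once reached, the table produces better offers that make the ties preceding those breaks irrelevant. The certificate therefore needs only one path, one table and one tie from each other path. A learner must still search most of the paths. Appendix C gives the construction.

**Corollary 5.2 (Minimax cost of a gap profile).** *Let $1\le k\le n^{1/4}$, $0<\gamma_1\le\dots\le\gamma_k\le1$ and $0<\delta\le1/4$. Consider the $n\times n$ markets with at most $k$ gaps below one whose $j$th smallest gap is at least $\gamma_j$ for $j\le k$. Put*

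$$
\Phi=\Big(\sum_j\frac1{\gamma_j}\Big)^2+\Big(n^2+\sum_j\frac1{\gamma_j^2}\Big)\log\frac1\delta .
$$

*The least worst-case value of $\mathbb E\,\tau$ on this class, over $\delta$-correct algorithms, lies between $c\,\Phi/\log^3(2k)$ and $C\,\Phi\log(2n/\gamma_1)$. This holds both for finding some stable matching and for finding the $A$-optimal one.*

## 6 DISCUSSION

**What auditing leaves out.** The two terms of $\Phi$ have different origins. The sum of squares pays for evidence and grows with the required confidence. The square of the sum pays for locating that evidence and does not depend on $\delta$. Analyses as $\delta\downarrow0$ see only the first cost, although the second can dominate until $\log(1/\delta)$ is nearly as large as $k$.

**Scope.** The upper bound holds on every strict market. It also bounds deployment rounds, since one deployed matching can simulate any query. The lower bound concerns scalar queries, and we have not proved tightness for profiles with more than $n^{1/4}$ small gaps.

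Optimality is minimax over markets with a given profile. An individual market can be easier, for instance when a runner-up is uncertain but $M$ is not. Earlier admissible-gap bounds may then be smaller than ours. Interleaving the two algorithms, each at error $\delta/2$, obtains the better guarantee up to a constant.

## REFERENCES

S. Aaronson, S. Ben-David, and R. Kothari. Separations in query complexity using cheat sheets. *STOC*, 2016.

Anonymous. The stable discriminant and adaptive guards for auditing stable matchings. Submitted to *ICLR*, 2027.

A. Athanasopoulos, A.-M. George, and C. Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. *UAI*, 2026. arXiv:2607.04824.

E. Bampis, K. Dogeas, T. Erlebach, N. Megow, J. Schlöter, and A. Trehan. Competitive query minimization for stable matching with one-sided uncertainty. *APPROX*, 2024.

S. Basu. Competing bandits in matching markets via super stability. *ICML*, 2025.

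M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69, 1962.

D. Gale and M. Sotomayor. Some remarks on the stable matching problem. *Discrete Applied Mathematics*, 11, 1985.

M. Göös, T. Pitassi, and T. Watson. Deterministic communication vs. partition number. *FOCS*, 2015.

D. Gusfield and R. W. Irving. *The Stable Marriage Problem: Structure and Algorithms*. MIT Press, 1989.

H. Hosseini, S. Roy, and D. Zhang. Putting Gale & Shapley to work: Guaranteeing stability through learning. *NeurIPS*, 2024.

R. W. Irving and P. Leather. The complexity of counting stable marriages. *SIAM Journal on Computing*, 15, 1986.

R. Jain, H. Klauck, S. Kundu, T. Lee, M. Santha, S. Sanyal, and J. Vihrovs. Quadratically tight relations for randomized query complexity. *CSR*, 2018.

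S. Kalyanakrishnan, A. Tewari, P. Auer, and P. Stone. PAC subset selection in stochastic multi-armed bandits. *ICML*, 2012.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17, 2016.

T. Pagare, A. Bandyopadhyay, and S. Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.

B. Rastegari, A. Condon, N. Immorlica, R. Irving, and K. Leyton-Brown. Reasoning about optimal stable matchings under partial information. *EC*, 2014.

J. H. Vande Vate. Linear programming brings marital bliss. *Operations Research Letters*, 8, 1989.

## A PROOFS FOR THE BUDGETED POLYTOPE

### A.1 THE OPTIMALITY CRITERION

*Proof of Lemma 3.1.* Let $U$ be stable. If its pointer graph has a cycle, reassign each $b$ on the cycle along $\rho_b$. The result is a perfect matching in which some $A$-agents improve and none is worse off. Any blocker would be a suit of $U$. But every $b$ still has a partner at least as good as each of her suits. The new matching is therefore stable, and $U$ is not $A$-optimal.

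Conversely, let $V$ be stable and suppose that the set $S$ of $A$-agents preferring $V$ to $U$ is nonempty. For $b\in V(S)$, her $V$-edge is a suit of $U$, so she prefers $U(b)$ to $V(b)$. Stability of $V$ forces $U(b)\in S$. Hence $V(S)=U(S)$. Each $b$ in this set has a runner-up $(a,b)$, and $a\in S$, since otherwise $(a,b)$ would block $V$. The pointer graph thus maps $U(S)$ into itself and has a cycle. □

### A.2 THE BLOCKING INEQUALITY

**Lemma A.1 (Recognizing useful edges).** *In an accurate state, suppose $f\rhd_z g$.*

*(i) If $f\gg_z g$ fails, the wider of $f$ and $g$ is useful.*

*(ii) If the upper endpoint of $g$ at $z$ is at least that of $f$, then $g$ is useful.*

*Proof.* Each interval endpoint is within twice the radius of the true utility. In case (i), $\theta_{z,f}-\theta_{z,g}\le2w_f+2w_g$. In case (ii), $\theta_{z,f}-\theta_{z,g}\le2w_g$. Apply (1). □

*Proof of Theorem 3.3.* For $e\in M\cup R$ and $z\in e$, let $B_z(e)=\{f:e\rhd_z f\}$. Let $\eta_e$ be the sum of $y_{fe}$ over $z\in e$ and $f\in B_z(e)$ with $f\sim_z e$. By Lemma A.1(i), each of these variables is assigned to a useful edge. No variable occurs twice, so

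$$
\eta(M)+\eta(R)\le q(\text{useful edges}).\tag{5}
$$

Consider (2) at $e=(a,b)\in M\cup R$. By accuracy, no $f\in B_z(e)$ has $f\gg_z e$. The remaining edges at $z$, other than $e$, contribute at most $1-x_e-x(B_z(e))$. Therefore

$$
x_e+x(B_a(e))+x(B_b(e))\le1+\eta_e.\tag{6}
$$

Let $\alpha_a$ and $\beta_b$ be the $x$-mass of $E^+$ at $a$ and at $b$.

- If $e\in M$, then $x_e+x(B_a(e))\ge1-\alpha_a$ and $x(B_b(e))\ge\beta_b$.
- If $e\in R$, then $x(B_a(e))\ge1-\alpha_a$ and $x_e+x(B_b(e))\ge\beta_b$.

In both cases (6) gives

$$
\beta_b-\alpha_a\le\eta_e.\tag{7}
$$

Since $\sum_a\alpha_a=\sum_b\beta_b$, every subset $M'\subseteq M$ satisfies

$$
\sum_{(a,b)\in M'}(\alpha_a-\beta_b)=\sum_{(a,b)\in M\setminus M'}(\beta_b-\alpha_a)\le\eta(M).\tag{8}
$$

Fix $e\in E^+$ with $B$-endpoint $b_0$. Follow the pointer graph, writing $\rho_{b_i}=(a_{i+1},b_i)$ and $b_{i+1}=M(a_{i+1})$. By Lemma 3.1 the path is simple and ends at some $b_l$ with no suit. No edge of $E^+$ meets $b_l$, so $\beta_{b_l}=0$. By (7) and (8),

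$$
x_e\le\beta_{b_0}=\sum_{i=0}^{l-1}(\beta_{b_i}-\alpha_{a_{i+1}})+\sum_{i=1}^{l}(\alpha_{a_i}-\beta_{b_i})\le\eta(R)+\eta(M).
$$

Now apply (5). □

### A.3 THE SELECTION RULE

**Lemma A.2 (The true matching is affordable).** *Let $h>4H$ and $s=n/h$. Then*

$$
\sum_{e:\,\Delta_e\le4s}\frac1{\Delta_e}\le H,\qquad\sum_{f:\,r_f\le4s}\frac1{r_f}\le3H.
$$

*In an accurate state with all radii at most $s$, the polytope $K_h$ has a point with $x=\mathbf 1_M$.*

*Proof.* If $\Delta_e\le4s$, then $\lambda_e\ge h/(4n)>H/n$. Fewer than $n$ edges can satisfy this, which proves the first inequality. The comparisons owned by one edge involve at most three edges, which proves the second.

Each $e\notin M$ has an endpoint $z$ with $\theta_{z,m_z}-\theta_{z,e}\ge\Delta_e$. If $m_z\gg_z e$, then (2) holds at $e$. Otherwise accuracy gives $m_z\sim_z e$ and $\Delta_e\le4\max\{w_e,w_{m_z}\}\le4s$. Set $y_{m_ze}=1$ for these edges and set all other variables $y$ to zero. The left side of (3) is at most $4H<h$. □

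*Proof of Proposition 3.4.* Call $e$ *attainable* if some point of $K_h$ has $x_e=1$, and fix one such point as its *witness*. The rule fails if some $A$-agent has no attainable edge. Otherwise let $t_a$ and $t'_a$ be the attainable edges at $a$ with the highest and second-highest upper endpoints at $a$. The second may not exist. Number $A$ as $[n]$ and use the first applicable case.

1. Some $t'_a$ exists and $t_a\gg_a t'_a$ fails. Select these two edges and their witnesses.
2. Let $j\ge1$ be maximal such that some point of $K_h$ has $x_{t_1}=\dots=x_{t_j}=1$. If $j<n$, select that point and the witness of $t_{j+1}$.
3. Otherwise $U=\{t_a:a\in A\}$ is a perfect matching. Select a point with $x=\mathbf 1_U$ and apply the following test.

An edge $e=(a,b)\notin U$ is a *possible suit* unless $t_a\gg_a e$. Let $c_b=(a,b)$ and $c'_b$ be the possible suits at $b$ with the highest and second-highest upper endpoints at $b$, when they exist. Call $b$ *settled* if she has no possible suit, or if

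$$
c_b\gg_a t_a,\qquad (U(b),b)\gg_b c_b,\qquad c_b\gg_b c'_b\ \text{ when $c'_b$ exists}.\tag{9}
$$

If all $B$-agents are settled and the pointers defined by the $c_b$ are acyclic, propose $(U,\{c_b\})$. If some $b$ is unsettled, choose one and also select $c_b$, $c'_b$ and the at most three edges of $U$ meeting them.

When there is no proposal, return the sum $q$ of the demands of the selected points and the indicators of the selected edges. There are at most two points and five edges, so (4) holds. The rule solves at most $n^2+n$ linear programs with $O(n^3)$ variables.

*Soundness.* In an accurate state every suit of $U$ is a possible suit. If all agents are settled, (9) shows that $U$ is stable and that its runner-ups are the $c_b$. Lemma 3.1 then shows that any proposal is $(M,R)$.

*Progress.* Assume the remaining hypotheses. By Lemma A.2, every $m_a$ is attainable, so the rule does not fail. By Theorem 3.3, it suffices to find a selected useful edge, or a selected point with $x_e=1$ for some $e\in E^+$.

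In case 1, we are done if $t_a$ or $t'_a$ lies in $E^+$. Otherwise both lie in $\{m_a\}\cup D_A$. If $t_a\in D_A$, its upper endpoint is at least that of $m_a$, so it is useful by Lemma A.1(ii). If $t_a=m_a$, apply Lemma A.1(i) to $t_a$ and $t'_a$.

Outside case 1, each $t_a\ne m_a$ satisfies $t_a\gg_a m_a$. It is then a suit of $M$ and lies in $E^+$. In case 2, Lemma A.2 and the maximality of $j$ show that one of $t_1,\dots,t_{j+1}$ is outside $M$. A selected point gives it mass one. Case 3 with $U\ne M$ is handled in the same way.

It remains to treat case 3 with $U=M$ and no proposal. Some $b$ is unsettled, since otherwise the $c_b$ would be the true runner-ups, whose pointers are acyclic. Consider the chosen $b$.

If $c_b$ or $c'_b$ lies in $D_A$, apply Lemma A.1(i) to that edge and the matching edge at its $A$-endpoint. Otherwise those of them that exist lie in $E^+$. Then $\rho_b$ exists and is a possible suit. If $c_b\ne\rho_b$, then $c_b\in D_B$ is useful by Lemma A.1(ii). If $c_b=\rho_b$, every relation in (9) holds with $\rhd$ in place of $\gg$. One of them fails for $\gg$, and Lemma A.1(i) applies. □

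## B FINITE-CONFIDENCE SEARCH GUARANTEE

### B.1 THE CONFIRMATION RACE

Given a proposal $(U,\{c_b\})$, attach a condition to each $e=(a,b)\notin U$.

- If $e=c_b$: $a$ prefers $e$ to his partner, *and* $b$ prefers her partner to $e$.
- Otherwise: $a$ prefers his partner to $e$, *or* $c_b$ exists and $b$ prefers it to $e$.

Put $L'=\log(1536h^5/\delta)$. For $w=1,\frac12,\frac14,\dots$, estimate at radius $w$ and level $L'$ the at most three edges in each unconfirmed condition. Confirm the condition if it holds with each preference replaced by an estimated difference exceeding $2w$. The proposal passes when every condition is confirmed. Abandon the race before it would exceed $1536L'h^2$ queries.

Suppose these estimates are accurate. If the proposal passes, then $U$ is stable with runner-ups $c_b$, so $U=M$ by Lemma 3.1. If the proposal is $(M,R)$, the condition of $e$ is confirmed once $4w<\Delta_e$. Its last radius is thus at least $1/(8\lambda_e)$. Each radius costs it at most $18L'/w^2$ queries, for a total of at most $1536L'\lambda_e^2$. The true certificate therefore uses at most $1536L'T$ queries, and it passes whenever $h^2\ge T$.

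### B.2 PROOF OF THEOREM 4.1

*Accuracy and correctness.* In steps 1–2 all radii lie in $(1/(2h),n/h]$, so they take at most $2n$ values. These steps form at most $4n^3\le4h^3$ intervals. Some interval fails with probability at most $h^{-3}/2$. The race forms at most $768h^2$ intervals, since each uses at least $2L'$ queries. One of these fails with probability at most $\delta h^{-3}$.

All samples are fresh, so both bounds hold conditionally on earlier stages. Call a stage accurate if none of its intervals fails. This has conditional probability at least $1-h^{-3}$. A wrong output requires a failure in a race, which has total probability at most $\delta\sum_hh^{-3}\le\delta$.

*Cost of steps 1–2.* Initialization uses at most $6Lh^2$ queries. Halving a radius $w$ uses at most $18L/w^2$ queries, and it consumes at least $1/w$ credit received at that radius. By (4),

$$
\sum_{\text{halvings}}w^{-2}\ \le\ \sum_{\text{iterations}}\ \sum_{e:\,w_e>1/h}\frac{q_e}{w_e}\ \le\ 84h^2.
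$$

Steps 1–2 therefore use $O(h^2\log h)$ queries on every sample path.

*An accurate stage with $h>4H$ terminates the algorithm.* Every tolerance is at least $1/H$. A useful edge thus has $w_e\ge1/(4H)>1/h$ and is eligible for credit. By Proposition 3.4, each iteration without a proposal gives useful edges at least one unit of credit. Truncating each $q_e$ at one preserves this bound.

An edge receives at most $1/w+1\le2/w$ credit at radius $w$. While useful, it therefore receives at most $16/r_e$ in total. Only edges with $r_e\le4n/h$ are ever useful. By Lemma A.2, the total credit received by useful edges is at most $48H<12h$. A proposal is thus made within $12h$ iterations. It is the true certificate, and it passes because $h^2>2H^2\ge T$.

*Expected cost.* The first stage with $h>4H$ has $8<h\le8H$. From then on, each stage continues to the next with conditional probability at most $1/512$. The algorithm stops almost surely, and the expected total cost of steps 1–2 is $O(H^2\log H)$.

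The races fall into three groups.

- Stages with $h^2<T$ cost $O(T\log(T/\delta))$ in total, by the cap.
- Among accurate stages with $h^2\ge T$, at most one runs a race, since that race passes. It costs $O(T\log(1/\delta)+h^2\log h)$, and the second term is covered by the preceding bound for steps 1–2.
- Inaccurate stages contribute $\sum_hh^{-3}\,O(h^2\log(h/\delta))=O(\log(1/\delta))$ in expectation.

Since $T\le2H^2$, the claimed bound follows. Finally, a stage draws at least $h^2$ observations and calls the selection rule at most $12h$ times. This gives the running time. □

## C LOWER BOUNDS

We use the standard change-of-measure identity (Kaufmann et al., 2016). If coordinate $i$ is queried $N_i$ times before an integrable stopping time, the relative entropy between the transcript laws under $\theta$ and $\theta'$ is

$$
\tfrac12\sum_i\mathbb E_\theta[N_i]\,(\theta_i-\theta'_i)^2.\tag{10}
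$$

### C.1 A NETWORK WITH HIDDEN TABLES

Take $k_0=7\cdot2^{10}$. Let $\ell=2^d$ be the largest power of two with $7\ell\le k$, and put $J=\lfloor\ell/d\rfloor$. Then $d\ge10$ and $J\ge100$.

The network has a source $\mathsf s$ and a sink $\mathsf t$. Each arc is either *fixed*, and always open, or a *switch*, which may be open or closed.

- **Rows.** For $g\in[J]$, row $g$ is a path of switches $\mathsf s\to(g,1)\to\dots\to(g,2\ell)\to\mathsf t$.
- **Tables.** For $(\kappa,i)\in[J]\times[\ell]$, table $(\kappa,i)$ is a tree of switches directed away from its root. The root has $J$ children. Child $g$ heads a complete binary tree of depth $d$, with leaves numbered $1,\dots,\ell$.
- **Entries and exits.** A switch joins $(\kappa,\ell+i)$ to the root of table $(\kappa,i)$. Every table node has an exit switch to $\mathsf t$.
- **Shortcuts.** In every table, leaf $j$ below child $g$ has fixed arcs to $(g,1),\dots,(g,j-1)$.

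There are at most $2+3J\ell+2J^2\ell^2\le\ell^4$ nodes. For $\zeta\in[\ell]^J$, define three settings.

- In $\nu(\zeta)$, all row switches are open except those entering the nodes $(g,\zeta_g)$. All exits are open. All entries and tree switches are closed.
- The setting $\nu_\kappa(\zeta)$ additionally opens the switch entering $(\kappa,\zeta_\kappa)$.
- The *planted* setting $\pi_{\kappa,i}(\zeta)$ modifies $\nu_\kappa(\zeta)$. Close the row switch leaving $(\kappa,\ell+i)$ and open the entry of table $(\kappa,i)$. In that table, open the path from the root to leaf $\zeta_g$ below child $g$, for every $g\ne\kappa$. Close the exits of all nodes on these paths.

The last two settings do not depend on $\zeta_\kappa$. In a planted setting, let $S$ be the set of nodes reachable from $\mathsf s$ along open arcs. It consists of $\mathsf s$, row $\kappa$ up to position $\ell+i$, the opened table paths, and the nodes $(g,j)$ with $g\ne\kappa$ and $j<\zeta_g$. In particular, $\mathsf t\notin S$.

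### C.2 THE MARKET

Each node $X$ has agents $a_X,a'_X\in A$ and $b_X,b'_X\in B$, with two exceptions. The source has only $a_{\mathsf s},b'_{\mathsf s}$, and the sink has only $a_{\mathsf t},b_{\mathsf t}$. Preferences are as follows, omitting agents that do not exist.

| Agent | Preference order |
|---|---|
| $a_X$ | $b_X$; the $b_Y$ for fixed arcs $X\to Y$; the $b_Y$ for open switches $X\to Y$; $b'_X$; the $b_Y$ for closed switches $X\to Y$; all others |
| $a'_X$ | $b'_X$; $b_X$; all others |
| $b_Y$ | $a'_Y$; the $a_X$ for fixed arcs $X\to Y$; the $a_X$ for switches $X\to Y$; $a_Y$; all others |
| $b'_Y$ | $a_Y$; $a'_Y$; all others |

Give the switches distinct magnitudes in $[\varepsilon,2\varepsilon]$. For a switch $X\to Y$, the utility of $a_X$ for $b_Y$ is its magnitude if it is open, and minus its magnitude if it is closed. His utility for $b'_X$ is zero, and his other utilities are distinct integers of absolute value at least three. Every other agent has distinct integer utilities.

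Only the signs of the switch utilities depend on the setting. Each side has at most $2\ell^4\le n$ agents. Pad the market to size $n$ with pairs who rank each other first.

**Lemma C.1.** *Every planted market has a unique stable matching $M_S$. It uses $(a_X,b'_X),(a'_X,b_X)$ for $X\in S$, and $(a_X,b_X),(a'_X,b'_X)$ for $X\notin S$, whenever these agents exist, together with the padding pairs. All gaps are at least $\varepsilon$, and at most $7\ell$ are below one.*

*Proof. Stability.* The suits of $M_S$ are $(a_X,b_X)$ and $(a'_X,b'_X)$ for $X\in S\setminus\{\mathsf s\}$, and $(a_X,b_Y)$ for open arcs $X\to Y$ with $X\in S$. In the last case $Y\in S$. Every $B$-agent of a node in $S$ has her first choice, so $M_S$ is stable.

*Optimality for $A$.* For $Y\in S\setminus\{\mathsf s\}$, the pointers are $b'_Y\to b_Y\to b'_X$, where $X\to Y$ is the open arc from $S$ that $b_Y$ likes best. If $Y$ lies in a row $g\ne\kappa$, this is the shortcut from the opened leaf. If $Y$ lies in the table or in row $\kappa$, it is the unique arc entering $Y$ from $S$. Every pointer path therefore runs back through the table and row $\kappa$ to $b'_{\mathsf s}$, who has no suit. Lemma 3.1 shows that $M_S$ is $A$-optimal.

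*Optimality for $B$.* Apply Lemma 3.1 with the sides exchanged. Each $A$-agent now points to the partner of his favourite among the $B$-agents who prefer him to their own partners. These $B$-agents belong to nodes outside $S$, so any cycle stays among such nodes.

Let $X\notin S$ with $X\ne\mathsf t$. Then $a'_X$ points to $a_X$. The node $X$ has an open arc to a node outside $S$, namely its next row switch or its exit. Hence $a_X$ points to $a_Y$ for some open arc $X\to Y$ with $Y\notin S$. Such arcs lead from tables to rows or to $\mathsf t$, or forward along rows, so they form no cycle. The agent $a_{\mathsf t}$ has no pointer. Thus $M_S$ is also $B$-optimal, and it is the unique stable matching.

*Gaps.* Every utility difference in Definition 2.1 has absolute value at least one, except the $A$-side difference for a switch leaving a node of $S$. That difference has absolute value at least $\varepsilon$. An open switch entering $(g,j)$, with $g\ne\kappa$ and $j<\zeta_g$, ranks below the runner-up at its head, so its gap is at least one. The remaining switches leaving nodes of $S$ are:

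- at most $3\ell+1$ row switches and entries along row $\kappa$;
- one closed switch in each other row;
- $J+1$ switches at the table root;
- at most three at each of the other $(J-1)(d+1)$ opened table nodes.

Their number is at most $3\ell+J(3d+6)\le7\ell$. □

### C.3 PROOF OF THEOREM 5.1

Fix a $\delta$-correct algorithm. Let $N$ be $20$ times its largest expected cost on a planted market, which we may assume is finite. Let $E_\kappa$ be the event that it stops within $N$ queries and that, in its output, $a_{(g,\ell+1)}$ is matched to $b'_{(g,\ell+1)}$ exactly when $g=\kappa$. These events are disjoint. By Lemma C.1 and Markov's inequality, $E_\kappa$ has probability at least $3/4-1/20=0.7$ under every $\pi_{\kappa,i}(\zeta)$.

*Region $\kappa$* consists of the switch utilities of row $\kappa$ and of its tables, including their entries and exits. The regions are disjoint. Put $Q=20N/J$, and let $O_\kappa$ be the event that more than $Q$ of the first $\lfloor N\rfloor$ queries fall in region $\kappa$. At most $J/20$ of these events can occur together. Run the algorithm on $\nu(\zeta)$ with $\zeta$ uniform. Averaging over rows gives an index $\kappa$ for which $F=E_\kappa\cup O_\kappa$ satisfies

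$$
\mathbb E_\zeta\,\mathbb P_{\nu(\zeta)}(F)\le\frac1J+\frac1{20}\le0.1.\tag{11}
$$

Fix this $\kappa$. Halt the algorithm just before it would exceed $N$ queries in total or $Q$ queries in region $\kappa$. The halted transcript, including the algorithm's randomness, determines $F$.

Fix the coordinates of $\zeta$ other than $\zeta_\kappa$, and use $\nu_\kappa(\zeta)$ as the reference market. The $\ell$ markets $\nu(\zeta)$ obtained by varying $\zeta_\kappa$ differ from it on disjoint subsets of region $\kappa$. So do the $\ell$ markets $\pi_{\kappa,i}(\zeta)$ obtained by varying $i$. Each altered utility moves by at most $4\varepsilon$. By (10), the average relative entropy from the reference market to either family is at most $8\varepsilon^2Q/\ell$.

By the inequalities of Pinsker and Jensen, the average probability of $F$ in either family is within $2\varepsilon\sqrt{Q/\ell}$ of its probability in the reference market. Average over the other coordinates of $\zeta$ and use (11):

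$$
0.7-0.1\le4\varepsilon\sqrt{Q/\ell}.
$$

Hence $N=JQ/20\ge cJ\ell/\varepsilon^2$. Since $\ell>k/14$ and $J\ge\ell/(2d)$, some planted market has expected cost at least $ck^2/(\varepsilon^2\log k)$. Lemma C.1 gives its other properties. □

### C.4 PROOF OF COROLLARY 5.2

Markets in the class have $H\le n+\sum_j\gamma_j^{-1}\le2n/\gamma_1$ and $T\le n^2+\sum_j\gamma_j^{-2}$. Theorem 4.1 gives the upper bound.

For the confidence term, form $k$ disjoint blocks $\{a,a'\}\times\{b,b'\}$. In block $j$, both $A$-agents value $b$ at $4$ and $b'$ at $3$. Agent $b$ values $a$ at $4$ and $a'$ at $4-\gamma_j$. Agent $b'$ values $a'$ at $4$ and $a$ at $3$. Pair the remaining agents at mutual utility $4$, and give all other utilities distinct values in $[0,1]$.

The stable matching is unique. The edge $(a',b)$ of block $j$ has gap $\gamma_j$, and all other gaps are at least one, so the market lies in the class. Raising $v_{(a',b)}$ by $2\gamma_j$ makes that edge block. Any other unmatched edge blocks if both its utilities are raised to $5$. By (10) and data processing, each unmatched edge $e$ needs at least $c\lambda_e^2\log(1/\delta)$ expected queries. Summing gives

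$$
\mathbb E\,\tau\ge c\Big(n^2+\sum_j\gamma_j^{-2}\Big)\log(1/\delta).\tag{12}
$$

For the search term, choose $j$ maximizing $j/\gamma_j$. Then $\sum_i\gamma_i^{-1}\le(1+\log k)\,j/\gamma_j$. If $j\ge k_0$, apply Theorem 5.1 with parameters $j$ and $\gamma_j$. Its markets lie in the class and require $c(j/\gamma_j)^2/\log j$ expected queries. If $j<k_0$, then (12) already gives $c(j/\gamma_j)^2$. In either case the minimax cost is at least $c(\sum_i\gamma_i^{-1})^2/\log^3(2k)$. Combining this with (12) completes the proof. □
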